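# Minimax Error of Simulations Driven by Poisson Processes Fitted to Aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonhomogeneous Poisson process is often fitted to interval counts in order to drive a simulation. We determine the smallest error that a fitting method can guarantee simultaneously for all bounded outputs with a given sensitivity to a shift of the clock. The rate function is assumed to lie between $m$ and $3m$ and to be Hölder smooth of some order $\beta>0$. The answer is explicit in the number $n$ of realizations, the interval width $\delta$, the volume $m\ge1$ and the sensitivity $S\ge1$, and is sharp up to constants depending only on $\beta$. For fixed $m$ and fixed finite $S$ it is of the order $n^{-1/2}+\delta^{\min(2\beta,\beta+1)}$. For $1/2\le\beta\le1$, the usual piecewise-constant estimator, with overly short intervals merged, attains the optimal order for every $S$ at once.

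## 1 Introduction

Simulation models of service systems commonly take their arrivals from a nonhomogeneous Poisson process (NHPP) fitted to counts in fixed intervals. What matters in this setting is whether the simulation gives the right answers. The questions put to it are often chosen after the fit, so one would like a guarantee that covers many outputs at once. We show that such guarantees can be graded by a single property of the output.

Take the period of interest to be $[0,1)$. We view a realization as a set $x\subset\mathbb R$ of arrival times, and write $x+s$ for its translate. An *output* is a measurable function $F(x)\in[0,1]$ that depends only on $x\cap[0,1)$. Typically $F(x)$ is the probability of some event given the arrivals. We write $E_\mu$ for expectation when the NHPP $N$ has rate function $\mu$. Fix a traffic volume $m\ge1$.

**Definition 1** *An output $F$ has clock sensitivity at most $S$ if*

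$$E_\mu|F(N+s)-F(N)|\le S|s| \tag{1}$$

*for all real $s$ and all measurable $\mu:\mathbb R\to[0,4m]$. The set of such outputs is $\mathcal F_S$, and $\mathcal F_\infty$ is the set of all outputs.*

Condition (1) moves all the arrivals together. It requires no continuity in the individual arrival times. Here are three examples.

1. Let $F$ be any output determined by the number of arrivals in $[0,1)$ and the gaps between them. This covers every event concerning waiting times in an initially empty network with time-invariant rules. Such an $F$ changes only when an arrival crosses $0$ or $1$, so $S=8m$ suffices.

2. Consider a Markovian system with total internal transition rate at most $\Gamma$, whose rules change only at $p$ scheduled instants, counting $0$ and $1$. Take any event determined by the sequences of states visited between those instants. After uniformization, a shift matters only if an arrival or potential transition crosses a scheduled instant. So $S=p(4m+\Gamma)$ suffices.

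3. Let $Z$ be the number of arrivals in a given subinterval, or the content of an infinite-server queue at a given time. A $1$-Lipschitz function of $Z/\sqrt m$ with values in $[0,1]$ gives $S=8\sqrt m$.

In this paper we measure the error of a fitted rate function $\mu$ by

$$d_S(\mu,\lambda)=\sup_{F\in\mathcal F_S}|E_\mu F-E_\lambda F|,$$

where $\lambda$ is the true rate function. Suppose that a policy is optimized under the fitted model, over any family of policies whose costs lie in $\mathcal F_S$. Its true expected cost is then within $2d_S(\mu,\lambda)$ of the best in the family.

Fix $\beta>0$, and put $\gamma=\min(\beta,1)$ and $k=\lceil\beta\rceil-1$. We assume that $\lambda$ belongs to the set $\mathcal L$ of functions on $\mathbb R$ with

$$m\le\lambda\le3m,\qquad |\lambda(t)-\lambda(t')|\le m|t-t'|^\gamma,\qquad|\lambda^{(k)}(t)-\lambda^{(k)}(t')|\le m|t-t'|^{\beta-k}.$$

The last two conditions coincide when $\beta\le1$. The data are the counts of $n$ i.i.d. realizations in the intervals of width $\delta$ that make up $[0,1)$, where $1/\delta$ is an integer. The value $\delta=0$ stands for exact arrival times. Our object is the minimax error

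$$R=\inf_{\mu_n}\ \sup_{\lambda\in\mathcal L}E\,d_S(\mu_n,\lambda),$$

where $\mu_n$ ranges over all rate functions computed from the data. (Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and may change from line to line, and $f\asymp f'$ means $cf'\le f\le Cf'$.)

Law and Kelton [9] describe the piecewise-constant estimator, and Henderson [6] established two different sets of rates for it. Under smoothness conditions, the estimated cumulative rate has bias $O(\delta^2)$. When $\delta=o(n^{-1/4})$ it obeys the same $n^{-1/2}$ central limit theorem as the estimator of Leemis [10], which uses exact times. The estimated rate function, however, has bias $O(\delta)$, and balancing this against its variance gives the rate $n^{-1/3}$. Both statements concern the same fitted process, and neither says which rates a simulation inherits.

Later work includes piecewise-linear fitting (Zheng and Glynn [17]) and the choice of intervals by integrated squared error (Chen and Schmeiser [2]). Morgan et al. [12] quantify the input uncertainty of a given output under piecewise-constant rates. Dervovic et al. [3] prove consistency of a policy computed from Henderson's estimator. Zheng et al. [18] show that rapid fluctuations in the rate can be ignored for continuous outputs, but not in total variation. These papers do not give minimax bounds over classes of outputs.

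The closest statistical results concern densities of functions of a fixed number of unaggregated observations. Frees [4], Schick and Wefelmeyer [13], and Giné and Mason [5] show that these can be estimated at rate $n^{-1/2}$ under smoothness conditions. Bickel and Ritov [1] study when one estimator can serve for many functionals. In our problem the data are aggregated, and an output depends on a number of arrivals that grows with $m$.

To state the result, define

$$L=m^{1/(2\gamma)},\qquad Q=\max(S,L),\qquad h_*=(nm)^{-1/(2\beta+1)},$$

$$V=\left(\frac{\min(Q,1/h_*)}{n}\right)^{1/2},\qquad B(\delta)=\sqrt m\,\delta^\beta\min\{1,(L\delta)^\gamma+S\delta\}, \tag{2}$$

with $B(0)=0$.

**Theorem 1** *For all $\beta>0$, $m\ge1$, $n\ge1$, $S\in[1,\infty]$ and $\delta\in\{0,1,1/2,1/3,\ldots\}$,*

$$R\asymp\min\{1,\ V+B(\delta)\}.$$

For Lipschitz rate functions ($\beta=1$) the theorem gives the following orders, each truncated at $1$.

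| Sensitivity | Error due to sampling | Error due to aggregation |
|---|---|---|
| $1\le S\le\sqrt m$ | $m^{1/4}n^{-1/2}$ | $m\delta^2$ |
| $\sqrt m\le S<\infty$ | $\min\{(S/n)^{1/2},\ m^{1/6}n^{-1/3}\}$ | $\sqrt m\,\delta\min(1,S\delta)$ |
| $S=\infty$ | $m^{1/6}n^{-1/3}$ | $\sqrt m\,\delta$ |

Thus both of Henderson's sets of rates occur. In the middle row, the faster ones take over once $n>S^3/m$ and $\delta<1/S$. The last row is essentially classical, since $d_\infty$ is total variation distance; see Kutoyants [7] for rate function estimation. The contribution here is the case of finite $S$.

For fixed $m$ and finite $S$, sampling costs only $n^{-1/2}$, however small $\beta$ is. By the first example, for fixed $m$ and $\beta\le1$ the joint law of all the interarrival times can be estimated in total variation to within $O(n^{-1/2}+\delta^{2\beta})$. The quantity $L$ appears because a system with no clock can still infer the time, to within about $1/L$, from the arrivals themselves.

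Section 2 studies the derivative of an expected output with respect to the rate function. Section 3 gives estimators that attain the upper bound in Theorem 1, and Section 4 proves the lower bound.

## 2 Linearizing the Output

We first recall some standard facts; see Last and Penrose [8, Chapters 12, 18 and 19] and Molchanov and Zuyev [11]. Let $W=[-1,2)$ and $\lambda\in\mathcal L$. For $f\in L^2(W^r)$, let $I_r[f]$ be the $r$-fold Wiener–Itô integral of $f/\lambda^{\otimes r}$ with respect to the compensated process. In particular,

$$I_1[a]=\sum_{t\in N}\frac{a(t)}{\lambda(t)}-\int a.$$

These integrals are linear in $f$, unchanged by permuting the arguments of $f$, and orthogonal for different $r$. Since $\lambda\ge m$,

$$E_\lambda I_r[f]^2\le r!\,m^{-r}\|f\|_2^2. \tag{3}$$

If $a$ is bounded, vanishes off $W$, and satisfies $\lambda+a\ge0$, then for every bounded function $G$ of the realization,

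$$E_{\lambda+a}G=E_\lambda\Big[G\Big(1+\sum_{r\ge1}\frac{I_r[a^{\otimes r}]}{r!}\Big)\Big]. \tag{4}$$

By (3), this series can be differentiated term by term. Its first derivative at $\lambda$ is $D_\lambda G(a)=E_\lambda[G\,I_1[a]]$, and its second derivative in directions $a,a'$ is $E_\lambda[G\,I_2[a\otimes a']]$.

For an output $F$ we have $D_\lambda F(a)=\int ag$, where

$$g(t)=g_{F,\lambda}(t)=E_\lambda[F(N\cup\{t\})-F(N)].$$

The function $g$ vanishes off $[0,1)$, satisfies $|g|\le1$, and has $\|g\|_2\le m^{-1/2}$ by (3). Moreover,

$$\Big|E_{\lambda+a}F-E_\lambda F-\int ag\Big|\le2\|a\|_2^2/m. \tag{5}$$

To see this, put $y=\|a\|_2^2/m$. The left side is at most $(e^y-1-y)^{1/2}\le y$ if $y\le1$, and at most $1+\sqrt y$ otherwise.

Write $\tau_sf(t)=f(t-s)$. The set $\mathcal L$ is convex and invariant under $\tau_s$. Since $N+s$ has rate $\tau_s\lambda$, for $a$ supported in $[0,1)$ and $0\le s\le1$ we have

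$$E_\lambda[G(N+s)\,I_1[a]]=D_{\tau_s\lambda}G(\tau_sa). \tag{6}$$

A *partition of width $h$* divides $[0,1)$ into intervals, called cells, with lengths in $[h,3h]$. For any positive $h\in[\delta,1]$, one can be obtained by merging data intervals. Let $\Pi f$ equal the average of $f$ on each cell, and $0$ off $[0,1)$. Our first result shows that $g$ inherits regularity from $\lambda$.

**Proposition 1** *For $\lambda\in\mathcal L$, $F\in\mathcal F_S$ and any partition of width $h$,*

1. $\|g-\Pi g\|_1\le Cm^{-1/2}\min\{1,(Lh)^\gamma+Sh\}$, *and*
2. $\|g-\Pi g\|_2\le Cm^{-1/2}\min\{1,(Lh)^\gamma+(Sh)^{1/2}\}$.

**Proof:**

Both norms are at most $\|g\|_2\le m^{-1/2}$, so assume $S<\infty$. Let $a$ be bounded and supported in $[0,1)$, and let $0\le s\le1$. By (6),

$$\int a(t)[g(t+s)-g(t)]\,dt=\big[D_\lambda F(\tau_sa)-D_{\tau_s\lambda}F(\tau_sa)\big]+E_\lambda\big[(F(N+s)-F(N))I_1[a]\big].$$

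Integrate the second derivative along the segment from $\lambda$ to $\tau_s\lambda$. By (3), the first term on the right is at most $\sqrt6\,s^\gamma\|a\|_2$ in absolute value. By Cauchy–Schwarz and (1), the second is at most $(Ss/m)^{1/2}\|a\|_2$.

When $|a|\le1$ the second bound can be improved. Let $\phi=\sqrt m\,a/(4\lambda)$ and $\mu_\pm=\lambda e^{\pm\phi}$. Then $|\phi|\le1/(4\sqrt m)$, so $\mu_\pm\le4m$. The likelihood ratios of $\mu_\pm$ to $\lambda$ are

$$\ell_\pm=\exp\Big(\pm\tfrac{\sqrt m}{4}I_1[a]-\int(e^{\pm\phi}-1\mp\phi)\lambda\Big),$$

and the integrals here are at most $1$. Hence $|I_1[a]|\le4e\,m^{-1/2}(\ell_++\ell_-)$. Applying (1) under $\mu_+$ and $\mu_-$ bounds the second term by $8eSs/\sqrt m$.

Taking suprema over $a$, and noting that $\sqrt m\,s^\gamma=(Ls)^\gamma$, we obtain

$$\|g(\cdot+s)-g\|_{L^p[0,1)}\le Cm^{-1/2}\big[(Ls)^\gamma+(Ss)^{1/p}\big],\qquad p=1,2.$$

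Finally, Jensen's inequality on each cell gives

$$\|g-\Pi g\|_p^p\le\frac2h\int_0^{\min(3h,1)}\|g(\cdot+s)-g\|_{L^p[0,1)}^p\,ds,$$

and both claims follow. ■

Proposition 1 will control the error due to aggregation. For the sampling error, let $\lambda_n$ be the piecewise-constant estimator on a partition of width $h$. On each cell it equals the total count divided by $n$ times the cell length. Its noise $\nu=\lambda_n-\Pi\lambda$ satisfies

$$E\|\nu\|_2^2\le\frac{3m}{nh}. \tag{7}$$

We need a bound on $\int\nu g$ that is uniform over outputs and does not grow as $h\to0$. Smoothness of the order given by Proposition 1 is not enough when $\beta$ is small, so we introduce a special norm.

Suppose that $Q\le nm$. Let $\alpha=\min(\beta,1/2)$ and $\eta_j=2^{-j}/Q$, and let $j_*$ be the largest $j$ with $\eta_j\ge1/(nm)$. For bounded $a$ supported in $[0,1)$, write $\hat a(\xi)=\int a(t)e^{-2\pi i\xi t}dt$, and define

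$$U_\eta(a)=\Big\|\frac1\eta\int_0^\eta\tau_sa\,ds\Big\|_4+\sup_{l\in\mathbb Z}\Big((1+|l|)^{-\alpha}\int_{l/\eta}^{(l+1)/\eta}|\hat a|^2\Big)^{1/2},$$

$$\|a\|_\diamond=\sum_{j=0}^{j_*}2^{-j(1+\alpha)/2}\,U_{\eta_j}(a).$$

The important feature is that $U_\eta$ takes a supremum over frequency bands, where the $L^2$ norm takes a sum. The idea of controlling an average over translations by the largest Fourier coefficient is familiar in additive combinatorics; see Tao and Vu [14].

**Proposition 2** *Suppose that $Q\le nm$.*

1. *For all $\lambda\in\mathcal L$, $F\in\mathcal F_S$ and bounded $a$ supported in $[0,1)$,*

$$\Big|\int a\,g_{F,\lambda}\Big|\le Cm^{-1/2}\|a\|_\diamond+C(Q/n)^{1/2}\|a\|_2/m.$$

2. *For every partition and every true rate function in $\mathcal L$, $E\|\nu\|_\diamond\le C(mQ/n)^{1/2}$.*

**Proof:**

Let $0<\eta\le1/Q$. For a function $G$ of $x\cap W$ with $|G|\le1$, define

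$$M_\eta(G)=\frac1\eta\int_0^\eta E_\lambda[G(N+s)I_1[a]]\,ds.$$

We first show that, with $p=E_\lambda|G|$,

$$|M_\eta(G)|\le Cm^{-1/2}U_\eta(a)\big[p^{3/4}+p^{1/2}(L\eta)^\gamma\big]. \tag{8}$$

Put $w_s=(\tau_s\lambda-\lambda)1_W$ and $\bar a=\eta^{-1}\int_0^\eta\tau_sa\,ds$. Use (6), and differentiate (4) at $w_s$ in the direction $\tau_sa$. This gives $M_\eta(G)=E_\lambda[G(I_1[\bar a]+H)]$, where

$$H=\sum_{r\ge1}\frac1{r!}\,I_{r+1}\Big[\int_0^1\tau_{\eta v}a\otimes w_{\eta v}^{\otimes r}\,dv\Big].$$

The first-order term satisfies

$$E_\lambda I_1[\bar a]^4=3\Big(\int\bar a^2/\lambda\Big)^2+\int\bar a^4/\lambda^3\le Cm^{-2}U_\eta(a)^4.$$

To bound $H$, consider the function with values in the Hilbert space $\bigoplus_{r\ge1}L^2(W^r)$ given by

$$\Phi(v)=\Big(\sqrt{(r+1)/r!}\ (w_{\eta v}/\sqrt m)^{\otimes r}\Big)_{r\ge1}$$

for $0\le v\le1$, and by $0$ otherwise. Orthogonality, (3), and Plancherel's theorem in the first variable give

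$$E_\lambda H^2\le\frac1m\Big\|\int_0^1\tau_{\eta v}a\otimes\Phi(v)\,dv\Big\|^2=\frac1m\int|\hat a(\xi)|^2\,\|\hat\Phi(\eta\xi)\|^2\,d\xi. \tag{9}$$

Now $w_0=0$, $L\eta\le1$, and

$$\|w_{\eta v}-w_{\eta v'}\|_2/\sqrt m\le\sqrt3\,(L\eta)^\gamma|v-v'|^\gamma.$$

The map $f\mapsto(\sqrt{(r+1)/r!}\,f^{\otimes r})_{r\ge1}$ is Lipschitz on bounded sets. So $\Phi(0)=0$, and $\Phi$ is $\gamma$-Hölder on $[0,1]$ with constant $C(L\eta)^\gamma$. Allowing for its jump at $1$,

$$\int\|\Phi(v+t)-\Phi(v)\|^2dv\le C(L\eta)^{2\gamma}\min(1,|t|^{2\alpha}).$$

The same bound holds for $v\Phi(v)$, whose Fourier transform is a constant multiple of the derivative $\hat\Phi'$. Multiply these bounds by $|t|^{-1-\alpha}$ and integrate over $t$. With Plancherel's theorem, this yields

$$\int(1+|z|)^\alpha\big(\|\hat\Phi(z)\|^2+\|\hat\Phi'(z)\|^2\big)dz\le C(L\eta)^{2\gamma}.$$

On a unit interval, the supremum of $\|\hat\Phi\|^2$ is at most twice the integral of $\|\hat\Phi\|^2+\|\hat\Phi'\|^2$. Therefore

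$$\sum_l(1+|l|)^\alpha\sup_{[l,l+1]}\|\hat\Phi\|^2\le C(L\eta)^{2\gamma}.$$

Splitting (9) into bands gives $E_\lambda H^2\le Cm^{-1}(L\eta)^{2\gamma}U_\eta(a)^2$. Hölder's inequality now proves (8).

Next, let $G_j(x)=F(x)-F(x+\eta_j)$. Splitting $[0,\eta_{j-1}]$ into halves shows that $M_{\eta_j}(F)-M_{\eta_{j-1}}(F)=M_{\eta_j}(G_j)/2$. Hence

$$M_{\eta_{j_*}}(F)=M_{\eta_0}(F)+\frac12\sum_{j=1}^{j_*}M_{\eta_j}(G_j).$$

By (1), $E_\lambda|G_j|\le2^{-j}$, and also $L\eta_j\le2^{-j}$. For the $j$th term, the bracket in (8) is thus at most $2\cdot2^{-j(1+\alpha)/2}$. It follows that $|M_{\eta_{j_*}}(F)|\le Cm^{-1/2}\|a\|_\diamond$. By Cauchy–Schwarz,

$$\Big|\int ag-M_{\eta_{j_*}}(F)\Big|\le(S\eta_{j_*}/m)^{1/2}\|a\|_2\le(2Q/n)^{1/2}\|a\|_2/m,$$

which completes the proof of Part 1.

Turning to Part 2, let $\psi$ be a bounded real function on $[0,1)$. Then $\int\nu\psi$ is $1/n$ times the compensated integral of $\Pi\psi$ against the pooled arrivals, which have rate $n\lambda$. Its $r$th cumulant, for $r\ge2$, is therefore at most $3mn^{1-r}\|\psi\|_r^r$ in absolute value.

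Take $\psi=\eta^{-1}1_{(t-\eta,t]}$ with $\eta\ge1/(nm)$. The fourth moment of $\int\nu\psi$ is then at most $30(m/(n\eta))^2$. Integrating over $t\in[0,2]$ bounds the expectation of the first term of $U_\eta(\nu)$ by $C(m/(n\eta))^{1/2}$.

Next take $\psi$ to be a sine or cosine. Since $nm\ge1$, the $r$th cumulant is at most $3(m/n)^{r/2}$. With $r_0=\lceil2/\alpha\rceil$ we get $E|\hat\nu(\xi)|^{2r_0}\le C(m/n)^{r_0}$ for every $\xi$. By Jensen's inequality,

$$E\sum_l\Big((1+|l|)^{-\alpha}\int_{l/\eta}^{(l+1)/\eta}|\hat\nu|^2\Big)^{r_0}\le C\Big(\frac m{n\eta}\Big)^{r_0}.$$

Thus $EU_{\eta_j}(\nu)\le C2^{j/2}(mQ/n)^{1/2}$. Summing over $j$ proves Part 2. ■

## 3 Fitting the Process

We begin with the piecewise-constant estimator and, for $\beta>1$, a smoothed version of it. Fix a partition of width $h$. For each cell choose $k+1$ consecutive cells that include it. On that cell, let $\mathcal Pf$ be the polynomial of degree at most $k$ whose averages over the chosen cells are those of $f$. If there are fewer than $k+1$ cells, let $\mathcal P=\Pi$.

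A polynomial with zero average on $k+1$ cells has $k+1$ roots, so $\mathcal P$ is well defined. By scaling and compactness, $|\mathcal Pf|$ is at most $C$ times the largest absolute average used. Together with Taylor's theorem, this gives, on $[0,1)$,

$$\Pi\mathcal P=\Pi,\qquad\|\mathcal Pf\|_2\le C\|f\|_2,\qquad|\mathcal P\lambda-\lambda|\le Cmh^\beta\quad(\lambda\in\mathcal L). \tag{10}$$

Define $\bar\lambda_n=\max(\mathcal P\lambda_n,0)$. When $\beta\le1$ this is simply $\lambda_n$.

**Proposition 3** *For all $\lambda\in\mathcal L$ and $S\in[1,\infty]$,*

$$E\,d_S(\bar\lambda_n,\lambda)\le C\Big[\Big(\frac{\min(Q,1/h)}n\Big)^{1/2}+\frac1{nh}+B(h)\Big].$$

*If $h=\max(\delta,h_*)$, and either $\beta\ge1/2$ or $Qh_*\ge1$, then $E\,d_S(\bar\lambda_n,\lambda)\le C[V+B(\delta)]$.*

**Proof:**

Since $d_S\le1$, we may assume that $nh\ge1$ and $B(h)\le1$. Because $\sqrt m\,h^\beta\le(Lh)^\gamma$, it follows that $\sqrt m\,h^\beta\le1$ and $mh^{2\beta}\le B(h)$.

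On $[0,1)$ put $a=\mathcal P\lambda_n-\lambda=\mathcal P\nu+(\mathcal P\lambda-\lambda)$. As $\lambda\ge m$, we have $|\bar\lambda_n-\lambda|\le|a|$ and $0\le\bar\lambda_n-\mathcal P\lambda_n\le a^2/m$. So (5) and $|g|\le1$ give

$$\Big|E_{\bar\lambda_n}F-E_\lambda F-\int ag\Big|\le3\|a\|_2^2/m.$$

By (7) and (10), the right side has expectation at most $C[1/(nh)+B(h)]$.

Since $\Pi\mathcal P=\Pi$,

$$\int ag=\int\nu g+\int(\mathcal P\nu-\nu)(g-\Pi g)+\int(\mathcal P\lambda-\lambda)(g-\Pi g).$$

We bound the three terms uniformly over $F\in\mathcal F_S$. The third is at most $CB(h)$ by Part 1 of Proposition 1. The second vanishes if $\beta\le1$. If $\beta>1$, Part 2 of Proposition 1 bounds it by $Cm^{-1/2}\|\nu\|_2\min(1,Qh)^{1/2}$, whose expectation is of the required order by (7).

The first term is at most $m^{-1/2}\|\nu\|_2$, with expectation at most $C(nh)^{-1/2}$. If $Q<1/h$, then $Q\le n\le nm$, and Proposition 2 improves this to $C(Q/n)^{1/2}$. This proves the first claim.

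For the second claim, let

$$\epsilon=(nh_*)^{-1/2}=\sqrt m\,h_*^\beta\le(Lh_*)^\gamma,$$

so that $V=\epsilon\min(1,Qh_*)^{1/2}$. It suffices to show that $\epsilon^2+B(h_*)\le3V$ whenever $V\le1$. If $Qh_*\ge1$, this holds because $V=\epsilon$ and $B(h_*)\le\epsilon$. If $Qh_*<1$ and $\beta\ge1/2$, it holds because $(Lh_*)^\gamma$ and $Sh_*$ are both at most $(Qh_*)^{1/2}$. ■

The width in Proposition 3 does not depend on $S$. For $\beta=1$ and fixed $m$, $h_*$ has the order $n^{-1/3}$ that Henderson [6] found for estimating the rate function at a point. Together with Section 4, Proposition 3 shows that this order is also optimal for simulation, at every sensitivity.

**Remark 1** Fix $m$, $\lambda\in\mathcal L$ and an output of finite sensitivity, and let $\beta=1$. Suppose that $n^{1/4}h\to0$ and $n^{1/2}h\to\infty$. The proof shows that $E_{\lambda_n}F-E_\lambda F=\int\nu g+o_P(n^{-1/2})$. Since $\Pi g\to g$ in $L^2$, the ordinary central limit theorem gives

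$$\sqrt n\,(E_{\lambda_n}F-E_\lambda F)\Rightarrow\mathcal N\Big(0,\int g^2\lambda\Big).$$

So the condition $h=o(n^{-1/4})$, found in [6] for the cumulative rate, makes the aggregation bias negligible for every such output.

When $\beta<1/2$, the quadratic term $1/(nh)$ can make Proposition 3 too weak. We avoid that term with a minimum distance estimator, in the spirit of Yatracos [16]. Use the data intervals as cells, and let $\lambda_n^*$ minimize $\|\Pi\mu-\lambda_n\|_\diamond$ over $\mu\in\mathcal L$. This is a convex problem in the cell averages, and a minimizer exists by the Arzelà–Ascoli theorem.

**Proposition 4** *If $\beta\le1$, $\delta>0$ and $Q\le nm$, then for all $\lambda\in\mathcal L$,*

$$E\,d_S(\lambda_n^*,\lambda)\le C\big[(Q/n)^{1/2}+B(\delta)\big].$$

**Proof:**

Let $\Delta=\lambda_n^*-\lambda$. Since $\lambda$ is a candidate in the minimization, $\|\Pi\Delta\|_\diamond\le2\|\nu\|_\diamond$. Also $\|\Pi\Delta\|_2\le2m$, and $|\Delta-\Pi\Delta|\le2m\delta^\beta$ on $[0,1)$. Writing $g_v=g_{F,\lambda+v\Delta}$, we have the exact identity

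$$E_{\lambda_n^*}F-E_\lambda F=\int_0^1\Big[\int(\Pi\Delta)g_v+\int(\Delta-\Pi\Delta)(g_v-\Pi g_v)\Big]dv.$$

Each $\lambda+v\Delta$ lies in $\mathcal L$. Part 1 of Proposition 1 and Part 1 of Proposition 2 are deterministic and uniform over $\mathcal L$, so they apply even though $\Delta$ is random. They give

$$d_S(\lambda_n^*,\lambda)\le C\big[m^{-1/2}\|\nu\|_\diamond+(Q/n)^{1/2}+B(\delta)\big].$$

Part 2 of Proposition 2 completes the proof. ■

If $Qh_*<1$, then $Q\le nm$ and $V=(Q/n)^{1/2}$. Proposition 4 therefore covers the case left open by Proposition 3. When $\delta=0$, first aggregate the data at a width for which $B\le n^{-1/2}$. The upper bound in Theorem 1 follows.

## 4 Bounding the Error from Below

The distance $d_S$ is nondecreasing in $S$, while $V$ and $B(\delta)$ are constant for large $S$. We may therefore assume that $S<\infty$.

We build outputs of low sensitivity by averaging over translations. Suppose that $|G|\le1$, that $\|w\|_1\le1$, and that $w$ has total variation $v(w)$. Both functions may be complex. Let

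$$F(x)=\int w(u)\,G(x-u)\,du. \tag{11}$$

Then $|F|\le1$ and $|F(x+s)-F(x)|\le v(w)|s|$. If $F$ depends only on $x\cap[0,1)$, then $\frac12+\frac12\min(1,S/v(w))\operatorname{Re}(\omega F)$ belongs to $\mathcal F_S$ whenever $|\omega|=1$. Hence

$$d_S(\lambda,\mu)\ge\tfrac12\min(1,S/v(w))\,|E_\lambda F-E_\mu F|. \tag{12}$$

Our next result shows that outputs in $\mathcal F_S$ can detect features of the rate function down to the scale $1/Q$, even when $S$ is much smaller than $Q$.

Fix a smooth nonzero $\chi\ge0$ with compact support in $(0,1)$ and $|\chi'|\le1$. For a positive integer $q$, put

$$\psi_l(t)=\chi'\big(2q(t-1/4)-l+1\big),\qquad l=1,\ldots,q.$$

These functions are supported in consecutive intervals of length $1/(2q)$ that fill $[1/4,3/4]$. Both $\psi_l$ and $\psi_l'$ integrate to zero.

**Proposition 5** *There are positive constants $c_0,q_0$, depending only on $\beta$, and a function $\lambda_0$ with $2\lambda_0-2m\in\mathcal L$, such that the following holds. Let $q_0\le q\le c_0Q$, and let $\psi=\sum_l\sigma_l\psi_l$, where $\sigma_l\in\{-1,0,1\}$ and at least $q/8$ of the $\sigma_l$ are nonzero. Then some $F\in\mathcal F_S$, depending only on $x\cap[0,7/8)$, satisfies*

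$$D_\rho F(\psi)\ge cm^{-1/2}\quad\text{for all }\rho\in\mathcal L\text{ with }\|\rho-\lambda_0\|_\infty\le c_0\sqrt m.$$

**Proof:**

We first construct a way of reading the time from the arrivals. We find $\lambda_0$, a number $\eta\in[1/(8S),1/8]$, and for each $A\ge1$ a function $T(x)\in[0,1/8]$ of $x\cap[0,1/2)$, such that

$$P_{\lambda_0}\big(|T(N-u)-u|>A/Q\big)\le CA^{-2\gamma},\qquad0\le u\le\eta. \tag{13}$$

If $S\ge L$, take $\lambda_0=2m$, $\eta=1/(8S)$ and $T=0$. Otherwise $Q=L$, and we take $\eta=1/8$ and

$$\lambda_0(t)=2m+c_1m\sum_j2^{-j\gamma}\cos(2\pi2^jt).$$

The sum runs over all $j\ge1$ if $\beta<1$, and consists of the term $j=1$ if $\beta\ge1$. In the first case it is a Weierstrass function, which is $\beta$-Hölder. So $2\lambda_0-2m\in\mathcal L$ for small $c_1$.

For $j$ in the sum, let $Z_j(x)=\sum_{t\in x\cap[0,1/2)}e^{-2\pi i2^jt}$. Then $Z_j(N-u)$ has mean $c_1m2^{-j\gamma}e^{2\pi i2^ju}/4$ and variance $m$. Call $u'$ *consistent at level $j$* if $2^ju'-\arg(Z_j)/(2\pi)$ is within a tolerance $y$ of an integer. By Chebyshev's inequality, the true $u$ is inconsistent at level $j$ with probability at most $C2^{2j\gamma}/(my^2)$.

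If $\beta\ge1$, use level $1$ with $y=A/L$. If $\beta<1$, use all levels with $2\le2^j\le L/A$, and $y=1/8$. Let $T$ be the least point of $[0,1/8]$ that is consistent at all levels used, or $0$ if there is none.

Except with probability $CA^{-2\gamma}$, the true $u$ is such a point. In that case $2^j(T-u)$ is within $2y$ of an integer at each level used. For $\beta\ge1$ this gives $|T-u|\le A/L$ directly. For $\beta<1$, induction from $j=0$ gives $2^j|T-u|\le1/4$ at each level used, and again $|T-u|\le A/L$. This proves (13).

Next we construct a function that detects $\psi$ using the true clock. Let $\phi=\psi/(10\sqrt m)$ and

$$F_0(x)=\sin\Big(\sum_{t\in x}\phi(t)-\int\phi\lambda_0\Big).$$

Then $E_\rho F_0=\operatorname{Im}e^\zeta$, where $\zeta=\int\rho(e^{i\phi}-1)-i\int\phi\lambda_0$. For $c_0\le1/2$ we have $|\zeta|\le c_0/10+3/200\le1/10$. Since $\psi\phi\ge0$, we also have $\int\psi(e^{i\phi}-1)=(i+\zeta')\int\psi\phi$ with $|\zeta'|\le1/20$. Therefore

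$$D_\rho F_0(\psi)=\operatorname{Im}\Big[e^\zeta\int\psi(e^{i\phi}-1)\Big]\ge\frac12\int\psi\phi\ge c_2m^{-1/2}, \tag{14}$$

where $c_2>0$ depends only on $\chi$.

Now replace the true clock by the estimated one, and set

$$F_1(x)=\frac1\eta\int_0^\eta F_0\big(x-u+T(x-u)\big)\,du.$$

This has the form (11) with $v(w)=2/\eta\le16S$, and it depends only on $x\cap[0,7/8)$. So $F=1/2+F_1/16$ belongs to $\mathcal F_S$. By (13),

$$E_{\lambda_0}|F_1-F_0|\le CA^{-2\gamma}+\int_{-A/Q}^{A/Q}E_{\lambda_0}\Big|\sum_{t\in N}\phi'(t+s)\Big|\,ds.$$

The sum has standard deviation at most $Cq$. Its mean $\int\phi'(t+s)\lambda_0(t)\,dt$ is at most $CQ\kappa$ in absolute value, with $\kappa$ as follows.

- If $S\ge L$, then $\lambda_0$ is constant and $\kappa=0$.
- If $S<L$ and $\beta<1$, then $\int\psi_l'=0$ and the Hölder condition give the bound $C\sqrt m\,q^{1-\beta}$. So $\kappa=(q/Q)^{1-\beta}$.
- If $S<L$ and $\beta\ge1$, integrate by parts. Then $\int\psi_l=0$ and $|\lambda_0''|\le Cm$ give the bound $C\sqrt m/q$. So $\kappa=1/q$.

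By (3) and (4), replacing $\lambda_0$ by $\rho$ changes the expectation of $|F_1-F_0|$ by at most $Cc_0$. Thus

$$E_\rho(F_1-F_0)^2\le C\big[A^{-2\gamma}+A(c_0+\kappa)\big].$$

Choose $A$ large, and then $c_0$ small and $q_0$ large, so that the right side is at most $c_2^2/4$. Cauchy–Schwarz gives $|D_\rho(F_1-F_0)(\psi)|\le c_2m^{-1/2}/2$. With (14), this completes the proof. ■

We can now bound the error due to sampling. By convexity, $\lambda_0+f\in\mathcal L$ whenever $2m+2f\in\mathcal L$. Recall also that for $\lambda,\mu\in\mathcal L$, the Kullback–Leibler divergence between the laws of $n$ complete realizations is at most $(n/m)\int_0^1(\lambda-\mu)^2$. Write $\theta=m^{-1/2}$.

**Proposition 6** *For every $\delta$, including $\delta=0$, $R\ge c\min(1,V)$.*

**Proof:**

It suffices to treat exact arrival times. First compare the constant rates $2m$ and $2m+\sqrt{m/n}$, whose divergence is at most $1/2$. In (11) take $w=2\cdot1_{[0,1/2]}$ and $G(x)=\exp(i\theta\,|x\cap[0,1/2)|)$. The two values of $EF$ differ in modulus by

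$$e^{-m(1-\cos\theta)}\,\Big|\exp\Big(\tfrac12\sqrt{m/n}\,(e^{i\theta}-1)\Big)-1\Big|\ge cn^{-1/2}.$$

By Pinsker's inequality, the laws of the data are within $1/2$ in total variation. So (12) and the triangle inequality give $R\ge cn^{-1/2}$.

Now let $q=\lfloor c_3\min(Q,n,1/h_*)\rfloor$ for a small constant $c_3\le c_0$. If $q<\max(q_0,8)$, then $\min(1,V)\le Cn^{-1/2}$ and we are done. Otherwise let $b=\sqrt{mq/n}/10$, and consider

$$\lambda_\sigma=\lambda_0+b\sum_l\sigma_l\psi_l,\qquad\sigma\in\{0,1\}^q.$$

We have $bq^\beta\le\sqrt{c_3}\,m$ and $b\le\sqrt{c_3m}$. For small $c_3$, these functions therefore lie in $\mathcal L$ and are within $c_0\sqrt m$ of $\lambda_0$.

By the Varshamov–Gilbert lemma, there are $M+1$ vectors $\sigma$, with $M\ge2^{q/8}$, any two of which differ in at least $q/8$ places. Integrating Proposition 5 along the segment between any two gives

$$d_S(\lambda_\sigma,\lambda_{\sigma'})\ge cb/\sqrt m\ge c(q/n)^{1/2}.$$

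Their divergences are at most $nb^2/(2m)=q/200\le(\ln M)/10$.

We use Fano's inequality in the following form (Tsybakov [15, Theorem 2.5]). If $M+1\ge3$ hypotheses are pairwise at distance at least $d$ and have divergences at most $(\ln M)/10$, then every estimator has maximal expected error at least an absolute constant times $d$. Hence $R\ge c(q/n)^{1/2}\ge c\min(1,V)$. ■

It remains to bound the error due to aggregation, which no number of realizations can remove.

**Proposition 7** *For $\delta>0$ there are $\lambda,\mu\in\mathcal L$ that have the same integral over every data interval and satisfy $d_S(\lambda,\mu)\ge c\min(1,B(\delta))$.*

**Proof:**

Let $K=2/\delta$ and $b=c_4\min(mK^{-\beta},\sqrt m)$. For small $c_4$, the functions $\lambda=2m$ and $\mu(t)=2m+b\cos(2\pi Kt)$ lie in $\mathcal L$. They have the same integrals over the data intervals. For $r=0,1$, define

$$G_r(x)=\int_0^1e^{2\pi iry}\exp\Big(i\theta\sum_{t\in x\cap[0,1/2)}\cos2\pi(Kt-y)\Big)dy,$$

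$$F_r(x)=2\int_0^{1/2}e^{2\pi irKu}\,G_r(x-u)\,du.$$

The Bessel functions $J_r$ satisfy $\int_0^1e^{2\pi iry+iz\cos2\pi y}dy=i^rJ_r(z)$. The interval $[0,1/2)$ holds a whole number of periods of $\mu$. So, under $\mu$, the second exponential in $G_r(N-u)$ has expectation

$$\exp\big(m(J_0(\theta)-1)+iz\cos2\pi(y+Ku)\big),\qquad z=bJ_1(\theta)/2.$$

It follows that

$$E_\mu F_r=e^{m(J_0(\theta)-1)}\,i^rJ_r(z),$$

and $E_\lambda F_r$ is given by the same formula with $z=0$.

On $[0,1]$ we have $J_1(z)\asymp z$ and $1-J_0(z)\asymp z^2$. Hence the exponential factor is bounded below, $z\le1$, and $z\asymp\min(1,\sqrt m\,\delta^\beta)$. The weight in $F_r$ has total variation $4+2\pi rK$. Applying (12) with $r=0$ and with $r=1$ gives

$$d_S(\lambda,\mu)\ge c\big[z^2+z\min(1,S\delta)\big]. \tag{15}$$

This proves the result if $\beta\le1$ or $\sqrt m\,\delta^\beta\ge1$.

Suppose then that $\beta>1$ and $\sqrt m\,\delta^\beta<1$, so that $B(\delta)\asymp\sqrt m\,\delta^{\beta+1}\min(Q,1/\delta)$. Let $q=\lfloor c_5\min(Q,1/\delta)\rfloor$ for a small constant $c_5\le\min(c_0,1/8)$. If $q<q_0$, then (15) again suffices, since $S\ge1$. Otherwise $\delta\le1/8$, and we construct a different pair.

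Apply Proposition 5 with $\psi=\sum_l\psi_l$, and let $g=g_{F,\lambda_0}$. Then $\int g\psi\ge cm^{-1/2}$, and $\psi=\Psi'$ for a function $\Psi$ supported in $[1/4,3/4]$ with $|\Psi|\le1/q$. Let $\chi_\delta$ be the probability density proportional to $\chi(t/\delta)$. We have $\|\psi*\chi_\delta-\psi\|_2\le Cq\delta\le Cc_5$ and $\|g\|_2\le m^{-1/2}$. So $\int g\,(\psi*\chi_\delta)\ge cm^{-1/2}$ for small $c_5$.

Now write

$$\psi*\chi_\delta=\Psi*\chi_\delta'=\frac1\delta\int_0^\delta\tau_{-u}f_u\,du,\qquad f_u(t)=\delta\sum_{l\in\mathbb Z}\Psi(l\delta-u)\,\chi_\delta'(t-l\delta).$$

Some $u\in[0,\delta]$ must satisfy $\int(\tau_ug)f_u\ge cm^{-1/2}$. The function $x\mapsto F(x-u)$ is still in $\mathcal F_S$, and its derivative at $\lambda=\tau_u\lambda_0$ is represented by $\tau_ug$.

The function $f_u$ integrates to zero over every data interval, and $|f_u^{(j)}|\le Cq^{-1}\delta^{-1-j}$ for $0\le j\le k+1$. Therefore $\mu=\lambda+\epsilon mq\delta^{\beta+1}f_u$ lies in $\mathcal L$ for a small constant $\epsilon$. By (5),

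$$d_S(\lambda,\mu)\ge c\epsilon\sqrt m\,\delta^{\beta+1}q-C\epsilon^2m\delta^{2\beta}.$$

Finally, $\sqrt m\,\delta^\beta\le\min(1,L\delta)\le Cq\delta$. The first term thus dominates for small $\epsilon$, and $d_S(\lambda,\mu)\ge cB(\delta)$. ■

The two rate functions in Proposition 7 give identically distributed data, so $R\ge d_S(\lambda,\mu)/2$. Together with Proposition 6 and Section 3, this proves Theorem 1.

**Remark 2** The lower bounds use only the triangle inequality for $d_S$. They therefore apply to any arrival model fitted to the data, Poisson or not. In particular, when $1/2\le\beta\le1$, no smoothing or resampling of the counts improves the worst-case error of the suitably merged piecewise-constant estimator by more than a constant factor.

Theorem 1 concerns the worst case over outputs, and a particular output may be estimated more accurately. Our estimators use the values of $m$ and $\beta$, and the estimator in Proposition 4 also uses $S$. We have not addressed the choice of $m$ and $\beta$ from the data, nor the numerical values of the constants.

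## References

[1] P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31(4):1033–1053, 2003.

[2] H. Chen and B. Schmeiser. MISE-optimal grouping of point-process data with a constant dispersion ratio. In *Proceedings of the 2018 Winter Simulation Conference*. IEEE, 2018.

[3] D. Dervovic, P. Hassanzadeh, S. Assefa, and P. Reddy. Non-parametric stochastic sequential assignment with random arrival times. arXiv:2106.04944, 2021.

[4] E. W. Frees. Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89:517–525, 1994.

[5] E. Giné and D. M. Mason. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Annals of Statistics*, 35(3):1105–1145, 2007.

[6] S. G. Henderson. Estimation for nonhomogeneous Poisson processes from aggregated data. *Operations Research Letters*, 31(5):375–382, 2003.

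[7] Yu. A. Kutoyants. *Statistical Inference for Spatial Poisson Processes*. Springer, New York, 1998.

[8] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, Cambridge, 2017.

[9] A. M. Law and W. D. Kelton. *Simulation Modeling and Analysis*. McGraw-Hill, New York, 3rd edition, 2000.

[10] L. M. Leemis. Nonparametric estimation of the cumulative intensity function for a nonhomogeneous Poisson process. *Management Science*, 37(7):886–900, 1991.

[11] I. Molchanov and S. Zuyev. Variational analysis of functionals of Poisson processes. *Mathematics of Operations Research*, 25(3):485–508, 2000.

[12] L. E. Morgan, A. C. Titman, D. J. Worthington, and B. L. Nelson. Input uncertainty quantification for simulation models with piecewise-constant non-stationary Poisson arrival processes. In *Proceedings of the 2016 Winter Simulation Conference*. IEEE, 2016.

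[13] A. Schick and W. Wefelmeyer. Root $n$ consistent density estimators for sums of independent random variables. *Journal of Nonparametric Statistics*, 16(6):925–935, 2004.

[14] T. Tao and V. H. Vu. *Additive Combinatorics*. Cambridge University Press, Cambridge, 2006.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[16] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.

[17] Z. Zheng and P. W. Glynn. Fitting continuous piecewise linear Poisson intensities via maximum likelihood and least squares. In *Proceedings of the 2017 Winter Simulation Conference*. IEEE, 2017.

[18] Z. Zheng, H. Honnappa, and P. W. Glynn. Approximating systems fed by Poisson processes with rapidly changing arrival rates. arXiv:1807.06805, 2018.
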